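# The Optimal Global Rate of Parallel Second-Order Methods for Two-Player Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best global convergence rate of parallel second-order methods for two-player zero-sum games with payoffs in $[-1,1]$. A method runs for $T$ rounds and accesses the game by solving $q$ Newton systems per round, exactly, with any active sets and any positive definite regularization. It may randomize and compute freely between rounds. We prove that on large $n\times n$ games, with $T,q\le n^{1/150}$, every such method is left with duality gap $\Omega(1/T^2)$. We then give a randomized method that reaches gap $O(\log^2(n+m)/T^2)$ on every $n\times m$ game, using $\mathrm{poly}(T,\log(n+m))$ matrix-vector products per round. This lowers the number of rounds needed for gap $\epsilon$ from $\tilde O(\epsilon^{-2/3})$ to $\tilde O(\epsilon^{-1/2})$, at the price of more products in total. Given a bound $\kappa$ on an $\ell_1$ condition number, the method needs $\tilde O(\sqrt\kappa\log(1/\epsilon))$ rounds, and the exponent of $\kappa$ is optimal in the same model.

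## 1 Introduction to the Global Complexity of Game Solving

A Nash equilibrium of a zero-sum game with payoff matrix $A\in[-1,1]^{n\times m}$ is a solution of
$$\min_{x\in\Delta^n}\max_{y\in\Delta^m}x^\top Ay. \tag{1.1}$$
Large instances are solved by first-order methods, which access $A$ through matrix-vector products. Mirror Prox reaches duality gap $\epsilon$ in $\tilde O(1/\epsilon)$ iterations [16], and restarts give a linear rate with linear dependence on a condition number [10]. Karmarkar, O'Carroll and Sidford [12] recently reduced the number of products to $\tilde O(\epsilon^{-2/3})$, matching a lower bound of Kornowski and Shamir for deterministic first-order methods [13].

Yang, Gao, Lin and Kroer [20] proposed a direct second-order method for (1.1). They apply a regularized semi-smooth Newton method to the Douglas–Rachford residual, and start it from the output of a first-order method. Their analysis of the Newton phase is local, and their experiments show that the right moment to switch depends strongly on the instance. Interior-point methods have global guarantees, but the number of iterations grows polynomially with the dimension [14]. This leaves a basic question: how fast can a method built from Newton steps converge globally, if its rate may depend only logarithmically on the size of the game?

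The usual lower bounds do not answer it. Bounds for second-order oracles [3] rely on a Hessian that changes from point to point, whereas the Hessian of (1.1) is constant and determines the game. Bounds for first-order and parallel methods [6, 13, 17] use a chain that must be traversed one link at a time, whereas a single linear solve can carry information along an entire chain. We answer the question for methods that may solve a polynomial number of systems in parallel. Our main results are as follows.

**A Lower Bound for Newton Methods.** If $T,q\le n^{1/150}$, then $T$ rounds of $q$ exact Newton solves cannot guarantee a gap below $1/(32(T+1)^2)$. The bound holds for randomized methods and for dense, nonsymmetric regularization matrices. It covers the hybrid method of [20] under every damping and switching rule that uses the quantities computed so far. The hard games have a unique equilibrium and condition number $O(T^2)$.

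**A Matching Algorithm.** We give a randomized method with gap $\tilde O(1/T^2)$ that uses polynomial batches of products and solves no Newton system of the game. When the batch size is a small fixed power of $n$, and $T$ is a smaller power, the two bounds agree up to constants. In that regime Newton systems give no worst-case advantage over products.

**High-Precision Solutions.** Given a bound $\kappa$ on the $\ell_1$ condition number, the same method converges linearly and needs $\tilde O(\sqrt\kappa)$ rounds per digit. No method in our model improves the exponent of $\kappa$.

The hard games contain a chain in the spirit of Nemirovski [17]. Gaussian conditioning on products is familiar from [5, 19], and we use the random low-rank approximation of the identity discussed in [1]. The new step is an exact treatment of linear solves, in which the matrix itself selects the vector that it multiplies. The algorithm builds on Clarkson's sampling and reweighting [7], as used for approximate matching in [4], and on sparsification and margin arguments from [2, 15, 18]. Its new ingredient is a cap on the mass given to unread rows, which squares the accuracy that reweighting alone would give.

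## 2 Preliminaries and Technical Background

We write $N=n+m$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\Pi_X$ is the projection onto $X$. For a set $R$ of rows, $x(R)=\sum_{i\in R}x_i$.

### 2.1 Two-Player Zero-Sum Games

Let $f(x)=\max_j(A^\top x)_j$ and $g(y)=\min_i(Ay)_i$. The duality gap of $(x,y)$ is $f(x)-g(y)$. We denote the value of the game by $v$ and the sets of optimal strategies by $X^*$ and $Y^*$.

**Definition 2.1.** The condition number $\kappa(A)$ is the least $\kappa\ge1$ such that, for all mixed strategies,
$$\mathrm{dist}_1(x,X^*)\le\kappa\,(f(x)-v),\qquad \mathrm{dist}_1(y,Y^*)\le\kappa\,(v-g(y)).$$

This is the reciprocal of the condition measure in [10, 20], with distances measured in $\ell_1$.

### 2.2 Newton Queries

For $z=(x,y)\in\mathbb R^N$, let $F_Az=(Ay,-A^\top x)$. The matrix $F_A$ is skew-symmetric.

**Definition 2.2.** A *Newton query* consists of an affine subspace $\mathcal Z\subseteq\mathbb R^N$, a matrix $K$ with $K+K^\top\succ0$, and a vector $b$. Let $\mathcal Z_0$ be the direction space of $\mathcal Z$. The answer is the pair $(z,F_Az)$, where $z$ is the unique point with
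$$z\in\mathcal Z,\qquad (F_A+K)z-b\perp\mathcal Z_0. \tag{2.1}$$
A *$(T,q)$-method* makes $T$ rounds of at most $q$ queries and then outputs a strategy profile. Each round of queries, and the output, is a measurable function of a random seed and the earlier answers.

When $\mathcal Z$ is a point, the query is a matrix-vector product. In particular, one query reads a row or a column. A diagonal $K$, with $\mathcal Z$ the affine hull of $\Delta^n\times\Delta^m$, gives a primal-dual interior-point step. Coordinate subspaces give regularized active-set steps. The model does not provide other information from a factorization, such as the exact diagonal of an inverse.

The method of [20] uses the residual $R=\Pi_{\mathcal S}-(I+\gamma F_A)^{-1}(2\Pi_{\mathcal S}-\mathrm{Id})$, where $\mathcal S=\Delta^n\times\Delta^m$ and $\gamma>0$. Evaluating $R$ takes one query. The Newton step uses
$$\mathcal J=D-(I+\gamma F_A)^{-1}(2D-I),$$
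where $D$ is a generalized Jacobian of $\Pi_{\mathcal S}$ and hence satisfies $0\preceq D\preceq I$.

**Lemma 2.3.** For every $\mu>0$, the system $(\mathcal J+\mu I)\Delta z=-R(z)$ is solved by one Newton query.

## 3 Main Results

We first state the lower bound and the lemmas behind it. We then describe the algorithm and its convergence guarantee. All proofs are in Appendix A.

### 3.1 Hiding a Path from Newton Systems

**Theorem 3.1.** There is an absolute constant $n_0$ with the following property. For $n\ge n_0$ and $1\le T,q\le n^{1/150}$, there is a distribution over $A\in[-1,1]^{n\times n}$ such that:

(i) every game in its support has a unique equilibrium, in which each player uses $T+2$ actions, and satisfies $\kappa(A)\le32(T+1)^2$;

(ii) with probability at least $9/10$, the output of any $(T,q)$-method has gap at least $\dfrac1{32(T+1)^2}$.

The exponent $150$ is not optimized. The hard game is a path, planted at random positions in a matrix of small Gaussian noise. We show that each round uncovers at most one more row of the path.

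Fix a deterministic method and a number of rounds containing at most $Q$ queries. The *transcript* of $A$ is the list of answers $(z_\ell,F_Az_\ell)$, where $z_\ell=(x_\ell,y_\ell)$. It determines the subspaces
$$X=\mathrm{span}\{x_\ell\},\quad Y=\mathrm{span}\{y_\ell\},\quad \hat X=X+AY,\quad \hat Y=Y+A^\top X.$$
Because (2.1) has a unique solution, the matrices with the same transcript as $A$ form the affine space
$$A+\mathcal E,\qquad \mathcal E=\{B: BY=0,\ B^\top X=0\}.$$
Let the columns of $L_\ell$ be an orthonormal basis of the direction space of query $\ell$, and set
$$J_\ell(A)=\det\big(L_\ell^\top(F_A+K_\ell)L_\ell\big)>0.$$

**Lemma 3.2.** Suppose that $A$ has a positive density $\varphi$. Given the transcript, $A$ has density proportional to $\varphi\prod_{\ell\in\mathcal I}J_\ell$ on $A+\mathcal E$, where the set $\mathcal I$ of queries is determined by the transcript.

Thus a solve reveals one product and tilts the remaining distribution by a determinant. The next lemma shows that these tilts do not detect a random update of a row that the method has not yet touched.

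**Lemma 3.3.** Let $\max\{16,Q\}\le\Lambda\le n$, and let $A=\bar A+G/\Lambda$, where $G$ is an $n\times n$ standard Gaussian matrix. Let $u$ be a unit vector, and suppose that $\|\bar A\|\le\Lambda\sqrt n$ and $\|\bar A^\top u\|\le\Lambda$. Let $a$ be a random vector, independent of $G$, with $\mathbb E\,aa^\top\preceq\rho I$. Suppose that $\lambda\ge1/n$ and $\rho n\lambda\le\Lambda^{-12}$. Then
$$A'=A+(\Pi_{X^\perp}u)(\Pi_{Y^\perp}a)^\top$$
has the same transcript as $A$. Moreover, the total variation distance between the laws of $A+ua^\top$ and $A'$ given $a$, averaged over $a$, is at most
$$\mathbb P\big(\|\Pi_{\hat X}u\|^2>\lambda\big)+7/\Lambda.$$

The same statement holds with the players exchanged, by passing to $-A^\top$.

We now define the path game. Index rows and columns by $0,\dots,n-1$, and put $k=T+1$ and $c=1/(4k^2)$. Given distinct nonzero rows $i_1,\dots,i_k$ and distinct nonzero columns $j_0,\dots,j_{k-1}$, define $A^\circ$ on $\Delta^n\times\Delta^n$ by
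$$x^\top A^\circ y=c\sum_{i\ne0}x_i-c\sum_{j\ne0}y_j+y_{j_0}(2kc-x_{i_1})+\sum_{t=1}^{k-1}y_{j_t}(x_{i_t}-x_{i_{t+1}}). \tag{3.1}$$

**Lemma 3.4.** Suppose that every entry of $A-A^\circ$ is at most $c^2/32$ in absolute value. Then $A$ has a unique equilibrium, with supports of size $k+1$, and $\kappa(A)\le4/c$. Every $x\in\Delta^n$ with $x_{i_k}\le kc/4$ satisfies $f(x)-v\ge c/4$.

### 3.2 Algorithmic Framework

We describe the method for the row player. The column player runs it on $-A^\top$ during the same rounds.

The method reads sampled rows and columns and fills all unread entries optimistically. It solves the resulting game under a cap $\alpha$ on the mass of unread rows. The cap limits the error on every column to $2\alpha$, and sampling makes the columns with a noticeable error rare. Reweighting then ensures that each column has such an error in only a few iterations. Averaging about $1/\alpha$ iterates therefore leaves an error of about $\alpha^2$.

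Fix a reweighting factor $\omega\ge e$ and a number of iterations $S\ge2H$, where
$$H=\left\lceil\frac{\ln(eN)}{\ln\omega}\right\rceil.$$
Set
$$\delta=\frac{H^2}{S^2},\qquad k_0=\left\lceil\frac{8\ln(4N)}{\delta^2}\right\rceil,\qquad q(d)=\big\lceil\omega S(d+3k_0+1)\ln N\big\rceil.$$

**Algorithm 1.** $\mathrm{Phase}(R,M)$

*Input:* a set $R$ of rows already read, and a number $M\in(0,1]$.

1. Set $\alpha=2HM/S$, and give every row and column weight $1$.
2. For $t=1,\dots,S$:
   - **Sample.** Draw $q(0)$ rows independently, in proportion to their weights, and add them to $R$. Then draw a multiset $C$ of $q(|R|)$ columns in the same way. Read these rows and columns in one round.
   - **Solve.** Let $\hat A_{ij}=A_{ij}$ if $i\in R$ or $j\in C$, and let $\hat A_{ij}=-1$ otherwise. Find an optimizer $x_t$ of the linear program
     $$v_t=\min\Big\{\max_j(\hat A^\top x)_j:\ x\in\Delta^n,\ x(R^c)\le\alpha\Big\}.$$
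     Also find a dual optimizer $y_t\in\Delta^m$, $s_t\ge0$, so that
     $$(\hat Ay_t)_i+s_t\mathbf 1[i\notin R]\ge v_t+s_t\alpha\quad\text{for all }i. \tag{3.2}$$
   - **Reweight.** Compute $Ay_t$ and $A^\top x_t$ in one round. Multiply by $\omega$ the weights of the rows in $V_t$ and the columns in $U_t$, where
     $$V_t=\{i:(Ay_t)_i<v_t+s_t\alpha-\delta\},\qquad U_t=\{j:(A^\top x_t)_j>v_t+\delta\alpha\}.$$
3. Return $R$ and a minimizer $\bar x$ of $f$ over the convex hull of $x_1,\dots,x_S$.

The last step needs no further queries. All computation between rounds consists of sampling and linear programming on known data.

### 3.3 Convergence Guarantee

**Lemma 3.5.** Suppose that some $x^*\in X^*$ gives mass at most $M$ to the rows outside the input set $R$. With probability at least $1-2SN^{-k_0}$, the output of Algorithm 1 satisfies
$$f(\bar x)-v\le10\,\frac{H^2}{S^2}\,M,\qquad \bar x(R^c)\le\frac{2HM}S.$$

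**Theorem 3.6.** Let $\omega\ge e$. For every $A\in[-1,1]^{n\times m}$, the following guarantees hold with probability at least $1-1/N$, using only matrix-vector products.

(i) For every even $T\ge4H$, gap at most $80H^2/T^2$ is reached in $T$ rounds of $O(\omega^2T^7\ln^3N)$ products.

(ii) Given $\kappa\ge\kappa(A)$ and $\epsilon\le1/2$, gap at most $\epsilon$ is reached in $O(H\sqrt\kappa\log(1/\epsilon))$ rounds of $\mathrm{poly}(\omega,\kappa,\log N,\log(1/\epsilon))$ products.

With $\omega=e$, part (i) gives gap $\epsilon$ in $O(\epsilon^{-1/2}\log N)$ rounds. A larger $\omega$ removes the logarithm.

**Corollary 3.7.**

(i) Fix $\beta\in(0,1/150]$. Let $n$ be sufficiently large, $q=\lfloor n^\beta\rfloor$ and $1\le T\le n^{\beta/8}$. The smallest gap that a $(T,q)$-method can guarantee with probability $1/2$ on every $A\in[-1,1]^{n\times n}$ is $\Theta(1/T^2)$, with constants depending only on $\beta$.

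(ii) Suppose that a method is given $\kappa\ge\kappa(A)$ and, on every game, reaches gap $\epsilon$ with probability $1/2$ in $\kappa^a\,\mathrm{polylog}(N/\epsilon)$ rounds of $\mathrm{poly}(\kappa,1/\epsilon,\log N)$ Newton queries. Then $a\ge1/2$.

**Remark 3.8.** In the regime of Corollary 3.7(i), spend $T/2$ rounds on Algorithm 1 to obtain a warm start with gap $O(1/T^2)$. On the games of Theorem 3.1, any further $T/2$ rounds of Newton steps still leave gap $\Omega(1/T^2)$. Hence no dimension-independent gap threshold guarantees that switching to a Newton method will be followed by fast convergence.

**Remark 3.9.** Two questions remain open. For $q=1$, the optimal number of Newton queries lies between our bound $\Omega(\epsilon^{-1/2})$ and the bound $\tilde O(\epsilon^{-2/3})$ of [12]. We also do not show that the factor $\log(1/\epsilon)$ in Theorem 3.6(ii) is necessary.

## A Proofs

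### A.1 Proofs for Section 2

**Proof of Lemma 2.3.** Let $p=\Pi_{\mathcal S}(z)$. Multiplying the system by $I+\gamma F_A$ gives
$$\big(\gamma F_A(D+\mu I)+(1+\mu)I-D\big)\Delta z=-\gamma F_Ap-z+p.$$
Put $\xi=p+(D+\mu I)\Delta z$ and $K=((1+\mu)I-D)(D+\mu I)^{-1}\succ0$. The system becomes $(\gamma F_A+K)\xi=Kp+p-z$, which is a Newton query after division by $\gamma$. ∎

### A.2 Proofs for Section 3.1

**Proof of Lemma 3.2.** We reveal the answers one at a time. Let $\mathcal A$ be the affine space of matrices consistent with the answers so far, and let $X,Y,\mathcal E$ be the corresponding subspaces. The next query is then fixed. Write its solution as $z(A)=z^0+L\xi(A)$ and put $W(A)=L^\top(F_A+K)L$. The map $\xi$ is real analytic on $\mathcal A$.

We reveal $z$ first and $F_Az$ second. Once $z$ is known, $F_Az$ is a linear function of $A$, so the second step only restricts the density to a smaller affine space. It therefore suffices to show that the first step either reveals nothing or multiplies the density by $\det W(A)$. Let $x'=\Pi_{X^\perp}x$ and $y'=\Pi_{Y^\perp}y$.

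*Case 1: $x'$ or $y'$ vanishes identically on $\mathcal A$.* Take $A,\tilde A\in\mathcal A$ with solutions $z,\tilde z$, and put $B=A-\tilde A\in\mathcal E$. Since $z-\tilde z\in\mathcal Z_0$, equation (2.1) and skew-symmetry give
$$\langle z-\tilde z,K(z-\tilde z)\rangle=\langle\tilde z,F_Bz\rangle=\tilde x^\top By-x^\top B\tilde y=0.$$
Hence $z$ is constant and reveals nothing.

*Case 2: neither vanishes identically.* By analyticity, both are nonzero almost everywhere. Define $\mathcal T_z:\mathcal E\to\mathbb R^{\dim\mathcal Z}$ by $\mathcal T_zB=L^\top F_Bz$, and let $\mathcal R_z$ be its range. The derivative of $\xi$ is $-W(A)^{-1}\mathcal T_z$. Each level set of $\xi$ is an affine space with direction $\ker\mathcal T_z$. The rank of $\mathcal T_z$ equals its maximum on an open set of full measure, and we work on that set.

We claim that $W(A)^\top\zeta$ is constant on each level set whenever $\zeta\perp\mathcal R_z$. As $B$ ranges over $\mathcal E$, the vector $F_Bz=(By',-B^\top x')$ ranges over the orthogonal complement of $(x',y')$ in $X^\perp\times Y^\perp$. The component of $L\zeta$ in $X^\perp\times Y^\perp$ is therefore $\tau(x',y')$ for some scalar $\tau$. For $B\in\ker\mathcal T_z$ we get $L^\top F_BL\zeta=\tau\mathcal T_zB=0$, which proves the claim.

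Write $\mathrm{vol}(W|\mathcal R)$ for the factor by which $W$ scales volume on a subspace $\mathcal R$. Jacobi's identity for complementary minors gives
$$\mathrm{vol}\big(W^{-1}|\mathcal R_z\big)=\frac{\mathrm{vol}\big(W^\top|\mathcal R_z^\perp\big)}{\det W}.$$
By the claim, the numerator is constant on each level set. The product of the nonzero singular values of the derivative of $\xi$ is thus a function of $z$ divided by $\det W(A)$. By the coarea formula [9, 3.2.22], conditioning on $z$ divides the density by this product. On the level set, this multiplies the density by a constant times $\det W(A)$. ∎

**Proof of Lemma 3.3.** Fix $a$ and write
$$D=ua^\top,\qquad D_\perp=(\Pi_{X^\perp}u)(\Pi_{Y^\perp}a)^\top,\qquad D_\parallel=D-D_\perp.$$
Since $D_\perp\in\mathcal E$, the map $A\mapsto A'=A+D_\perp$ preserves the transcript and translates each space $A+\mathcal E$ within itself.

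*Step 1: the likelihood ratio.* Let $\varphi$ be the density of $A$, and let $J=\prod_{\ell\in\mathcal I}J_\ell$. By Lemma 3.2, the density of $A'$ at the point $A+D_\perp$ is $\varphi(A)J(A)/J(A+D_\perp)$. The density of the shifted Gaussian matrix $A+D$ at the same point is $\varphi(A-D_\parallel)$. The total variation distance is therefore $\mathbb E(1-\mathcal L)_+$, where
$$\mathcal L=\exp\Big(\Lambda\langle G,D_\parallel\rangle-\tfrac12\Lambda^2\|D_\parallel\|_F^2\Big)\prod_{\ell\in\mathcal I}\frac{J_\ell(A+D_\perp)}{J_\ell(A)}. \tag{A.1}$$

*Step 2: the determinants.* If $\Pi_{X^\perp}u=0$, every determinant ratio is $1$ and we set $d_\ell=0$. Otherwise let $\tilde u$ be the unit vector in that direction, and put $w=\Pi_{Y^\perp}G^\top\tilde u$. Condition on the transcript and on $G-\tilde uw^\top$. By Lemma 3.2, the density of $w\in Y^\perp$ is proportional to
$$e^{-\|w\|^2/2}\prod_{\ell\in\mathcal I}\psi_\ell(w),$$
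where $\psi_\ell(w)$ is $J_\ell(A)$ viewed as a function of $w$.

Changing $w$ changes $F_A$ by a matrix of the form $\bar u\bar w^\top-\bar w\bar u^\top$, with $\bar u$ fixed and $\bar w$ linear in the change. By the matrix determinant lemma, $\psi_\ell$ is a polynomial of degree at most two. It is positive everywhere, and hence convex. With $d_\ell=\Lambda\nabla\log\psi_\ell(w)\in Y^\perp$, convexity gives
$$\frac{J_\ell(A+D_\perp)}{J_\ell(A)}\ge1-|\langle d_\ell,a\rangle|. \tag{A.2}$$

To bound $d_\ell$, write $\psi_\ell(w)=\|Ew+w_0\|^2+c_0$ with $E\succeq0$ and $c_0\ge0$. We may assume $E\ne0$. If $\theta$ is a top unit eigenvector of $E$, then for some constant $t_0$,
$$\|\nabla\log\psi_\ell(w)\|\le\frac{2\|E\|}{\|Ew+w_0\|}\le\frac2{|\langle\theta,w\rangle-t_0|}.$$

Given the component of $w$ orthogonal to $\theta$, the variable $\langle\theta,w\rangle$ has a standard normal density multiplied by a nonnegative polynomial of degree at most $2Q$. This polynomial equals $|\pi|^2$ for a complex polynomial $\pi$ of degree at most $Q$, whose Gaussian $L^2$ norm is $1$. The orthonormal Hermite polynomials satisfy $h_i(t)^2\le e^{t^2/2}$ [11]. Expanding $\pi$ in them and applying Cauchy–Schwarz bounds the density by $(Q+1)/2$. Consequently
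$$\mathbb P(\|d_\ell\|>\Lambda^4)\le2(Q+1)/\Lambda^3.$$

Also $\mathbb P(\|G\|>3\sqrt n)\le e^{-n/2}\le1/\Lambda$ [8]. Outside an event of probability at most $\mathbb P(\|\Pi_{\hat X}u\|^2>\lambda)+5/\Lambda$, we therefore have
$$\|\Pi_{\hat X}u\|^2\le\lambda,\qquad\|G\|\le3\sqrt n,\qquad\max_\ell\|d_\ell\|\le\Lambda^4. \tag{A.3}$$
This event does not depend on $a$.

*Step 3: averaging over $a$.* Assume (A.3). We have
$$D_\parallel=(\Pi_Xu)a^\top+(\Pi_{X^\perp}u)(\Pi_Ya)^\top.$$
Thus $\mathbb E_a\|D_\parallel\|_F^2\le\rho n\lambda+\rho Q\le2\Lambda\rho n\lambda$. Moreover, $\langle G,D_\parallel\rangle=\langle\chi,a\rangle$, where
$$\chi=\Pi_{Y^\perp}G^\top\Pi_Xu+\Lambda\,\Pi_YA^\top u-\Lambda\,\Pi_Y\bar A^\top u.$$
Since $AY\subseteq\hat X$, we have $\Pi_YA^\top u=\Pi_YA^\top\Pi_{\hat X}u$. Using $\|A\|\le(\Lambda+1)\sqrt n$ and $n\lambda\ge1$, we obtain
$$\|\chi\|\le3\sqrt{n\lambda}+\Lambda(\Lambda+1)\sqrt{n\lambda}+\Lambda^2\le3\Lambda^2\sqrt{n\lambda}.$$

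Positive numbers $r_i$ satisfy $(1-\prod r_i)_+\le\sum(1-r_i)_+$. Hence (A.1), (A.2) and $\rho\le\rho n\lambda\le\Lambda^{-12}$ give
$$\mathbb E_a(1-\mathcal L)_+\le3\Lambda^3\sqrt{\rho n\lambda}+\Lambda^3\rho n\lambda+\Lambda^5\sqrt\rho\le\frac2\Lambda.$$
Adding the probability that (A.3) fails proves the lemma. ∎

**Proof of Lemma 3.4.** We first analyze $A^\circ$, and write $f^\circ,g^\circ,v^\circ$ for its functions and value. Call an action a *decoy* if it is neither $0$ nor on the path. Each decoy is dominated by action $0$ with margin $c$.

Define $x^*_{i_t}=(2k-t)c$ and $y^*_{j_t}=(k-t)c$, and put the remaining mass on action $0$. The masses on the path are at most $3/8$ and $1/4$, respectively. Against these strategies all non-decoy actions tie, so $(x^*,y^*)$ is an equilibrium.

For $x\in\Delta^n$, let $\nu$ be its mass on decoys, and put
$$\sigma_0=2kc-x_{i_1}-c,\qquad\sigma_t=x_{i_t}-x_{i_{t+1}}-c\quad(1\le t<k),\qquad\bar\sigma=\max\{0,\max_t\sigma_t\}.$$
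Then $f^\circ(x)=c\sum_{i\ne0}x_i+\bar\sigma$ and $x_{i_t}-x^*_{i_t}=-\sum_{s<t}\sigma_s$. Since $c\sum_s(k-s)\le1/4$,
$$f^\circ(x)-v^\circ=c\nu+\bar\sigma-c\sum_s(k-s)\sigma_s\ \ge\ c\Big(\nu+\sum_s(k-s)|\sigma_s|\Big)+\frac{\bar\sigma}2\ \ge\ \frac c2\|x-x^*\|_1+\frac{\bar\sigma}2. \tag{A.4}$$

For $y\in\Delta^n$, let $\nu'$ be its mass on decoys. Put $\sigma'_t=y_{j_{t-1}}-y_{j_t}-c$ for $1\le t\le k$, with $y_{j_k}:=0$, and let $\bar\sigma'=\max\{0,\max_t\sigma'_t\}$. Then $y_{j_s}-y^*_{j_s}=\sum_{t>s}\sigma'_t$. Since $c\sum_t(2k-t)\le3/8$,
$$v^\circ-g^\circ(y)=c\nu'+\bar\sigma'-c\sum_t(2k-t)\sigma'_t\ \ge\ c\Big(\nu'+\sum_t(2k-t)|\sigma'_t|\Big)\ \ge\ \frac c2\|y-y^*\|_1. \tag{A.5}$$

Now let $\theta=c^2/32$, and let $(\tilde x,\tilde y)$ be any equilibrium of $A$. Decoys remain strictly dominated. By (A.4) and (A.5), each of $\tilde x,\tilde y$ is within $4\theta/c=c/8$ of the corresponding strategy $x^*,y^*$. All positive entries of $x^*$ and $y^*$ are at least $c$, so the supports are unchanged. In particular, all non-decoy columns are best responses to $\tilde x$.

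Take $x\in\Delta^n$ and put $d=x-\tilde x$. For small $\tau>0$, the point $x^*+\tau d$ lies in $\Delta^n$. Applying (A.4) to it gives $\max_j((A^\circ)^\top d)_j\ge\frac c2\|d\|_1$, with the maximum over non-decoy columns. Hence
$$f(x)-v\ge(c/2-\theta)\|d\|_1\ge\tfrac c4\|x-\tilde x\|_1.$$
The same argument applies to $y$. This proves uniqueness and $\kappa(A)\le4/c$.

Finally, if $x_{i_k}\le kc/4$, then $\sum_s\sigma_s\ge3kc/4$, so $\bar\sigma\ge3c/4$. By (A.4), $f(x)-v\ge3c/8-2\theta\ge c/4$. ∎

**Proof of Theorem 3.1.** Set $\Lambda=\lfloor n^{1/30}\rfloor$ and $r=\Lambda^{15}$. For large $n$, we have $Q=Tq\le\Lambda$ and $T/\Lambda=o(1)$.

*The distribution.* Set $i_1=j_0=1$. Let $A_1$ be $G/\Lambda$ plus the matrix of the first three terms of (3.1). For $t=1,\dots,T$, choose $j_t$ and $i_{t+1}$ uniformly among the unused nonzero columns and rows. Independently, choose $\Gamma_t$ uniformly from $\{\pm1\}^{r\times n}$. Define
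$$a_t=\tfrac1r\Gamma_t^\top\Gamma_te_{j_t},\qquad B_t=A_t+e_{i_t}a_t^\top,\qquad A_{t+1}=B_t-e_{i_{t+1}}e_{j_t}^\top.$$
The entry $j_t$ of $a_t$ equals $1$. Given $j_t$, its other entries are independent averages of $r$ random signs.

By Gaussian and Hoeffding tail bounds, with probability $1-o(1)$ every entry of $A_{T+1}-A^\circ$ is $O(\sqrt{\ln n}/\Lambda)$. This is at most $c^2/32$ for large $n$, because $k^4=O(n^{4/150})$. The hard game is $A_{T+1}/2$, conditioned on this event. Its entries lie in $[-1,1]$, and Lemma 3.4 gives part (i).

A query to $A/2$ is equivalent to a query to $A$, and the conditioning changes probabilities by $o(1)$. For part (ii), it therefore suffices to fix a deterministic method, run it on the unconditioned matrix $A_{T+1}$, and prove that its output satisfies
$$\hat x_{i_{T+1}}\le kc/4\quad\text{with probability }1-o(1), \tag{A.6}$$
uniformly over methods. Lemma 3.4 then gives gap at least $c/8=1/(32k^2)$ in the scaled game.

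*The induction.* Put $\lambda_0=4\Lambda^2/n$ and $\lambda_1=8\Lambda^2r/n$. Let $p_t$ be the probability that $\|\Pi_{\hat X}e_{i_t}\|^2>\lambda_0$ after $t-1$ rounds on the matrix $A_t$. Clearly $p_1=0$. We show that $p_{t+1}\le p_t+16/\Lambda$.

We apply Lemma 3.3 conditionally on the indices and sign matrices already used, and then average. Its norm assumptions hold for large $n$, for the following reasons. The non-Gaussian part of each matrix has entries bounded by $3$ and is supported on at most $T+2$ rows and two columns. In that part, row $i_t$ of $A_t$ has at most three nonzero entries, and column $j_t$ of $B_t$ has at most $T+1$.

*Step 1: adding $a_t$.* The index $j_t$ is uniform on at least $n/2$ columns, so $\mathbb E\,a_ta_t^\top\preceq(3/r)I$. Also $(3/r)n\lambda_0\le\Lambda^{-12}$. Apply Lemma 3.3 to $A_t$, with $t-1$ rounds and $u=e_{i_t}$. It shows that the law of $(B_t,j_t)$ is within total variation distance $p_t+7/\Lambda$ of the law of $(B'_t,j_t)$, where
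$$B'_t=A_t+u'(\Pi_{Y^\perp}a_t)^\top,\qquad u'=\Pi_{X^\perp}e_{i_t}.$$
Here $X$ and $Y$ come from the first $t-1$ rounds on $A_t$. These rounds have the same answers on $B'_t$ as on $A_t$. Consequently the queries of round $t$ are also the same, and they do not depend on $j_t$.

*Step 2: round $t$ does not concentrate on column $j_t$.* The vector $\Pi_{Y^\perp}a_t$ lies in the subspace $\mathcal V=\Pi_{Y^\perp}\mathrm{range}(\Gamma_t^\top)$, which has dimension at most $r$. Consider any query in the first $t$ rounds, with solution $z$ on $A_t$ and solution $z'$ on $B'_t$. Subtracting the two equations (2.1) gives
$$z'=z-L\big(L^\top(F_{A_t}+K)L\big)^{-1}L^\top(F_{B'_t}-F_{A_t})z'.$$
The vector $(F_{B'_t}-F_{A_t})z'$ lies in $\mathrm{span}(u')\times\mathcal V$. Thus $z'$ lies in a subspace of dimension at most $r+2$ that is determined by $A_t$ and $\Gamma_t$.

It follows that all row parts and all column parts of the solutions on $B'_t$ lie in subspaces $\tilde X$ and $\tilde Y$, of dimension at most $Q(r+2)$, that are determined by $A_t$ and $\Gamma_t$. After $t$ rounds on $B'_t$,
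$$\hat Y\subseteq\tilde Y+A_t^\top\tilde X+\mathcal V.$$
The right side has dimension at most $4\Lambda r$ and does not depend on $j_t$. Hence $\mathbb E\|\Pi_{\hat Y}e_{j_t}\|^2\le8\Lambda r/n$. By Markov's inequality and Step 1, after $t$ rounds on $B_t$,
$$\mathbb P\big(\|\Pi_{\hat Y}e_{j_t}\|^2>\lambda_1\big)\le p_t+8/\Lambda.$$

*Step 3: adding the next row.* Apply Lemma 3.3 to $B_t$ with the players exchanged. Use $t$ rounds, $u=e_{j_t}$ and $a=-e_{i_{t+1}}$. Here $\rho=2/n$, and $\rho n\lambda_1=16\Lambda^{17}/n\le\Lambda^{-12}$. We conclude that the two pairs
$$(\text{$t$-round transcript of }A_{t+1},\ i_{t+1})\quad\text{and}\quad(\text{$t$-round transcript of }B_t,\ i_{t+1}) \tag{A.7}$$
are within total variation distance $p_t+15/\Lambda$.

In the second pair, $i_{t+1}$ is uniform on at least $n/2$ rows, given $B_t$ and the earlier indices. Since $\dim\hat X\le2\Lambda$, the probability that $\|\Pi_{\hat X}e_{i_{t+1}}\|^2>\lambda_0$ is at most $1/\Lambda$. The subspace $\hat X$ is a function of the transcript, so $p_{t+1}\le p_t+16/\Lambda$.

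*Conclusion.* For $t=T$, the distance in (A.7) is at most $16T/\Lambda$. Under the second law, $\mathbb E\,\hat x_{i_{T+1}}\le2/n$. Since $kc/4=1/(16k)$, the event in (A.6) fails with probability at most $16T/\Lambda+32k/n=o(1)$. ∎

### A.3 Proofs for Section 3.3

**Lemma A.1.** Fix a set $R$ of rows and a distribution $w$ on the columns. Let $C$ consist of $q(|R|)$ independent draws from $w$. With probability at least $1-N^{-k_0}$, the following holds for all $x\in\Delta^n$, $\alpha\ge x(R^c)$ and $b\in\mathbb R$. If $(A^\top x)_j\le b$ for every $j\in C$, then
$$w\{j:(A^\top x)_j>b+\delta\alpha\}\le\frac1{\omega S}.$$

**Proof.** Replace the part of $x$ outside $R$ by the empirical distribution of $k_0$ draws from it, scaled to the same mass. Since $2m\,e^{-k_0\delta^2/8}<1$, Hoeffding's inequality shows that some outcome $x'$ satisfies $\|A^\top(x-x')\|_\infty\le\delta\alpha/2$. The set
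$$U=\{j:(A^\top x')_j>b+\delta\alpha/2\}$$
contains the set in the lemma and is disjoint from $C$.

The vector $x'$ is supported on $R$ and at most $k_0$ other rows. By the Sauer–Shelah lemma, open halfspaces in $\mathbb R^d$ cut at most $(m+1)^{d+1}$ subsets from $m$ points. Hence $U$ belongs to a fixed family of at most $N^{|R|+2k_0+1}$ sets. A member with $w$-measure above $1/(\omega S)$ is missed by $C$ with probability at most $N^{-(|R|+3k_0+1)}$. A union bound finishes the proof. ∎

**Proof of Lemma 3.5.** We have $\hat A\le A$ entrywise, with equality on the rows in $R$ and the columns in $C$. Therefore
$$(A^\top x_t)_j\le v_t\quad(j\in C),\qquad(A^\top x_t)_j\le v_t+2\alpha\quad(\text{all }j). \tag{A.8}$$
By (3.2),
$$(Ay_t)_i\ge v_t+s_t\alpha\quad(i\in R),\qquad(Ay_t)_i\ge v_t+s_t\alpha-s_t\quad(\text{all }i). \tag{A.9}$$

In each iteration, apply Lemma A.1 to the column sample. Apply it also to the row sample, with the matrix $-A^\top$, the empty set in place of $R$, and $1$ in place of $\alpha$. With probability at least $1-2SN^{-k_0}$, every $U_t$ and every $V_t$ carries at most a $1/(\omega S)$ fraction of the current weight. Each total weight then stays below $N(1+1/S)^S\le eN$. Consequently each column lies in at most $H$ of the sets $U_t$, and each row lies in at most $H$ of the sets $V_t$.

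Call iteration $t$ *bad* if $v_t>v+\delta M$. Rows outside $V_t$ satisfy $(Ay_t)_i\ge v_t+s_t\alpha-\delta$, and $x^*(R^c)\le M$. Together with (A.9), this gives
$$v\ge(x^*)^\top Ay_t\ge v_t+s_t\alpha-\delta M-s_t\,x^*(V_t).$$
Thus $x^*(V_t)>\alpha$ in every bad iteration. Each $V_t$ is disjoint from the input set $R$, so $\sum_tx^*(V_t)\le HM$. The number of bad iterations is therefore at most $HM/\alpha=S/2$.

Let $x'$ be the average of $x_t$ over the remaining iterations. In these iterations, column $j$ pays at most $v+2\delta M$ when $j\notin U_t$, since $\alpha\le M$. By (A.8), it pays at most $v+\delta M+2\alpha$ in the at most $H$ other cases. Hence
$$f(\bar x)-v\le f(x')-v\le2\delta M+2\alpha\cdot\frac{H}{S/2}=10\,\delta M.$$
Finally, $R$ only grows, so every $x_t$ has mass at most $\alpha$ outside the final set $R$. The same is true of $\bar x$. ∎

**Proof of Theorem 3.6.** Suppose that both players run $P$ phases. This takes $2SP$ rounds. We have $q(0)=O(\omega S^5\ln^2N)$ and $|R|\le SP\,q(0)$, so each round uses $O(\omega^2PS^7\ln^3N)$ products. If $SP\ge N$, this budget allows the whole matrix to be read in one round. Otherwise the total failure probability is at most $4SPN^{-k_0}\le1/N$.

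For (i), take $S=T/2$ and run one phase with $R=\emptyset$ and $M=1$. By Lemma 3.5, the gap is at most $20H^2/S^2=80H^2/T^2$.

For (ii), take $S=\lceil H\sqrt{40\kappa}\,\rceil$ and $P=\lceil\log_2(1/\epsilon)\rceil$. Start with $R=\emptyset$ and $M=1$, keep $R$ between phases, and halve $M$ after each phase. If the hypothesis of Lemma 3.5 holds at the start of a phase, then at its end
$$f(\bar x)-v\le\frac{M}{4\kappa},\qquad\bar x(R^c)\le\frac M3.$$
Some $x^*\in X^*$ is then within $\ell_1$ distance $M/4$ of $\bar x$, and it satisfies $x^*(R^c)\le M/3+M/8<M/2$. The hypothesis therefore holds in the next phase. In the last phase $M=2^{1-P}$, so the errors of the two players sum to at most $2^{-P}\le\epsilon$. ∎

**Proof of Corollary 3.7.** In (i), the lower bound is Theorem 3.1. For the upper bound, take $\omega=n^{\beta/20}$ in Theorem 3.6(i), rounding $T$ down to an even number. Then $H=O(1/\beta)$, and each round uses $O(n^{39\beta/40}\ln^3n)\le q$ products. If $T<4H+2$, the trivial bound of $2$ on the gap suffices.

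For (ii), suppose that $a<1/2$. Put $\kappa=32(T+1)^2$ and $\epsilon=1/(2\kappa)$. Let $n$ be a fixed power of $T$, large enough that $T$ and the method's batch size are at most $n^{1/150}$. For large $T$, the method finishes within $T$ rounds, which contradicts Theorem 3.1. ∎
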